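\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Thresholds for Strategy-Proof Voting with i.i.d.~Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With three or more candidates, random dictatorship is the only anonymous, Pareto efficient voting rule that is strategy-proof with respect to \emph{all} i.i.d.~beliefs (McLennan), and relaxing efficiency slightly does not help (Leung, Lui and Pass). We determine how many beliefs it takes to rule out good voting rules. Fix the number of candidates and let the number $n$ of voters be large. Say that a randomized rule approximates a deterministic one if, with high probability, it elects a candidate who wins after a small constant fraction of the ballots is changed. For \emph{any} set of at most $c\sqrt{n\log n}$ i.i.d.~beliefs, every anonymous, Pareto efficient deterministic rule has an anonymous approximation that is exactly strategy-proof with respect to that set, for all utility functions. For a suitable set of $C\sqrt{n\log n}$ beliefs, plurality has none. For coarse beliefs, whose probabilities have a common denominator at most $k$, the corresponding threshold is $n=\Theta(k^3)$, and above it the approximation is also exactly Pareto efficient. The previous exactly strategy-proof rules for coarse beliefs required coarse utilities as well, and were only approximately Pareto efficient.
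\end{abstract}

\section{Introduction}

A voting rule is \emph{strategy-proof} if a voter never profits from misreporting her preferences. With at least three candidates, very few rules have this property. Gibbard \cite{Gib73} and Satterthwaite \cite{Sat75} proved that the onto deterministic ones are dictatorships, and Gibbard \cite{Gib77} proved that the Pareto efficient randomized ones are lotteries over dictatorships.

In a large election a voter does not know the other ballots, and a common model has her treat them as independent draws from a single distribution, her \emph{i.i.d.~belief}. McLennan \cite{McL11} showed that an anonymous, Pareto efficient rule that is strategy-proof w.r.t.~(with respect to) all such beliefs is still the random dictatorship. Leung, Lui and Pass \cite{LLP15a} showed that this conclusion is stable: if a very weak form of unanimity holds up to an error $\eps$, then the rule is within $O(\eps)$ of random dictatorship.

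These theorems quantify over a continuum of beliefs, and some restriction of that continuum is known to help. In a companion paper, Leung, Lui and Pass \cite{LLP15b} considered \emph{coarse} beliefs, in which the probabilities have a common denominator at most $k$. They constructed variants of plurality and instant runoff that work once the number $n$ of voters is polynomial in $k$. Their rules come in two versions. One is Pareto efficient but only approximately strategy-proof. The other is exactly strategy-proof, but only for voters whose \emph{utilities} are also coarse, and it sometimes elects a dominated candidate.

This leaves the basic question open. How rich must a set of beliefs be before good voting rules cease to exist? We answer it up to constant factors, both for arbitrary sets of beliefs and for coarse beliefs. Throughout, the number of candidates is fixed and at least three, and strategy-proofness is exact and holds for all utility functions. Following Birrell and Pass \cite{BP11}, we say that a randomized rule \emph{approximates} a deterministic rule $f$ if, on every profile and except with a small probability, it elects a candidate who wins under $f$ after a small constant fraction of the ballots is changed.

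\begin{theorem}[Informal]
Let $n$ be large. Given any set of at most $c\sqrt{n\log n}$ i.i.d.~beliefs, every anonymous, Pareto efficient deterministic rule is approximated by an anonymous, $n^{-1/4}$-Pareto efficient rule that is strategy-proof w.r.t.~that set. On the other hand, there is a set of $C\sqrt{n\log n}$ beliefs w.r.t.~which no approximation of plurality is strategy-proof.
\end{theorem}

The beliefs in the first statement need not be rational or well separated. In fact only the number of distinct \emph{probabilities} that they use matters. Coarse beliefs use about $k^2$ probabilities, which would suggest a threshold near $k^4$. The correct exponent is three.

\begin{theorem}[Informal]
Let $n$ be large, and consider the i.i.d.~beliefs with denominator at most $k$. If $n\ge Ck^3$, every anonymous, Pareto efficient deterministic rule is approximated by an anonymous, Pareto efficient rule that is strategy-proof w.r.t.~these beliefs. If $n\le ck^3$, no approximation of plurality is strategy-proof w.r.t.~them.
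\end{theorem}

Thus both concessions in \cite{LLP15b} can be removed at once, for Borda, Copeland, instant runoff or any other anonymous, Pareto efficient rule. We also find a second threshold, at $n=\Theta(k^2)$. Below it, unanimity alone forces a rule to behave on average like random dictatorship at beliefs of bounded denominator. Above it, there are Pareto efficient strategy-proof rules far from random dictatorship.

Several other works relax strategy-proofness in large elections. Birrell and Pass \cite{BP11}, Carroll \cite{Car13}, and Azevedo and Budish \cite{AB19} tolerate a small gain from lying, whereas we tolerate none. N\'u\~nez and Pivato \cite{NP19} obtain truthful approximations of deterministic rules in large populations under regularity assumptions on beliefs. Our beliefs may be centered exactly on a tie. Majumdar and Sen \cite{MS04} give positive results for the uniform belief, and an impossibility for deterministic rules under generic independent beliefs.

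Our results have three limitations. The rules that we construct are randomized. The constants grow quickly with the number of candidates. Finally, our impossibility results use all utility functions, so they give no lower bound in the coarse-utility model of \cite{LLP15b}.

\section{Preliminaries}

There are $n$ voters and a set $\C$ of $m\ge3$ candidates. We write $\P$ for the set of the $M=m!$ strict orderings of $\C$, and $\tp(P)$ for the first candidate in $P$. A \emph{profile} is an element $\vec P$ of $\P^n$. A \emph{voting rule} $v$ maps each profile to a lottery on $\C$, and $v(x,\vec P)$ is the probability of $x$ in that lottery. The rule is \emph{anonymous} if permuting the voters never changes the lottery. The \emph{random dictatorship} $v_{dict}$ gives each candidate the fraction of the voters who rank it first. Two rules are \emph{$\eps$-close} if corresponding probabilities never differ by more than $\eps$.

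A candidate is \emph{dominated} in a profile if all voters prefer one and the same other candidate to it. A rule is \emph{$\eps$-Pareto efficient} if each dominated candidate always has probability at most $\eps$. It is \emph{Pareto efficient} if this holds with $\eps=0$.

\begin{definition}[Unanimity]
A rule $v$ is \emph{$\eps$-weakly unanimous} if $v(\tp(P),(P,\dots,P))\ge1-\eps$ for all $P\in\P$. It is \emph{$(\eta,\eps)$-nearly unanimous} if $v(x,\vec P)\ge1-\eps$ whenever at least $(1-\eta)n$ voters rank $x$ first.
\end{definition}

\begin{definition}[Approximation]
A rule $v$ \emph{$(\gamma,\eps)$-approximates} a deterministic rule $f:\P^n\to\C$ if for every profile $\vec P$, the lottery $v(\vec P)$ gives probability at least $1-\eps$ to the set
\[
\{f(\vec Q):\vec Q\text{ differs from }\vec P\text{ in at most }\gamma n\text{ ballots}\}.
\]
\end{definition}

In particular, if changing $\gamma n$ ballots cannot overturn the winner under $f$, then $v$ elects that winner with probability at least $1-\eps$. Constants may depend on $m$, and the constants in $O(\cdot)$ depend on nothing else. \ref{app} states the classical estimates that we use.

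\subsection{Strategy-Proofness with respect to a Set of Beliefs}

A \emph{belief} is a probability distribution $\phi$ on $\P$. A function $u:\C\to[0,1]$ is \emph{consistent} with $P$ if it is strictly decreasing along $P$. The following definition is the one used in \cite{LLP15a}.

\begin{definition}[Strategy-proof w.r.t.~$\Phi$]
A rule $v$ is \emph{strategy-proof w.r.t.~a set $\Phi$ of beliefs} if
\[
\E_{\vec P_{-i}\sim\phi^{n-1}}[u(v(\vec P_{-i},P))]\ \ge\ \E_{\vec P_{-i}\sim\phi^{n-1}}[u(v(\vec P_{-i},P'))]
\]
for all voters $i$, all $\phi\in\Phi$, all $P,P'\in\P$, and all $u$ consistent with $P$.
\end{definition}

Let $\Val(\Phi)=\{\phi(P):\phi\in\Phi,\ P\in\P\}$, so that $|\Val(\Phi)|\le M|\Phi|$. A belief \emph{has denominator $q$} if all its probabilities are multiples of $1/q$. Let $\Phi_k$ be the set of beliefs that have some denominator $q\le k$; these are the $(1/k)$-coarse beliefs of \cite{LLP15b}. Their probabilities lie in the Farey set
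\[
\F_k=\{a/q: 0\le a\le q\le k,\ q\ge1\},
\]
any two points of which are at least $1/k^2$ apart. Finally, put
\[
\bar v(x,\phi)=\E_{\vec P\sim\phi^n}[v(x,\vec P)],\qquad d(x,\phi)=\Pr_{P\sim\phi}[\tp(P)=x].
\]
For the random dictatorship we have $\bar v=d$.

\section{Possibility of Strategy-Proofness w.r.t.~Few or Coarse Beliefs}

This section proves our positive results.

\begin{theorem}\label{thm:pos}
For every $\gamma\in(0,1)$ there are $c,C>0$, depending only on $m$ and $\gamma$, with the following properties. Let $f:\P^n\to\C$ be deterministic, anonymous and Pareto efficient, and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $n\ge C$ and $|\Val(\Phi)|\le c\sqrt{n\ln n}$, then some anonymous, $n^{-1/4}$-Pareto efficient rule is strategy-proof w.r.t.~$\Phi$ and $(\gamma,n^{-1/4})$-approximates $f$.
\item[(b)] If $n\ge Ck^3$, then some anonymous, Pareto efficient rule is strategy-proof w.r.t.~$\Phi_k$ and $(\gamma,e^{-cn/k^2})$-approximates $f$.
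\item[(c)] If $n\ge Ck^2$ and $x\in\C$, then some anonymous, Pareto efficient rule is strategy-proof w.r.t.~$\Phi_k$ and elects $x$ with probability at least $1-e^{-cn/k}$ whenever at least $\gamma n$ voters rank $x$ first.
\end{enumerate}
\end{theorem}

Taking $k=\lfloor(n/C)^{1/3}\rfloor$ in (b) gives a single sequence of rules that serves all levels of coarseness, as the definition of large-scale strategy-proofness in \cite{LLP15b} requires. The rules in (a) and (b) can also be made strictly strategy-proof at beliefs of full support, as we explain after the proof.

The rules of \cite{LLP15b} have a first stage on which each voter has exponentially small influence. They then offset that influence with a small punishment. This cannot work for a voter who is almost indifferent between two candidates, which is why coarse utilities are needed there. We instead estimate the profile by tests on which a voter's expected influence is \emph{exactly zero} under every admissible belief. Such a test is a polynomial with prescribed critical points and with Bernstein coefficients in $[0,1]$. The latter constraint is familiar from coin simulation \cite{HNP11}, and meeting it at the optimal degree is the main difficulty.

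We begin with the tests. A real polynomial $A$ of degree at most $h$ can be written uniquely as
\[
A(p)=\sum_{j=0}^h a_j\binom hj p^j(1-p)^{h-j}.
\]
We call the $a_j$ its \emph{coefficients in degree $h$}. If they lie in $[0,1]$, we call $A$ a \emph{test of size $h$}. The test reads $h$ bits, and accepts with probability $a_j$ if $j$ of them are ones. Differentiating gives
\begin{equation}\label{eq:der}
A'(p)=h\sum_{j=0}^{h-1}(a_{j+1}-a_j)\binom{h-1}{j}p^j(1-p)^{h-1-j}.
\end{equation}
So if the other bits are i.i.d.~with mean $p$, changing one bit from $0$ to $1$ changes the acceptance probability by $A'(p)/h$.

\begin{definition}[Flat tests]
A test $A$ is \emph{flat on $R\subseteq[0,1]$} if $A'$ vanishes on $R$. Fix an integer $N\ge3$, and let $1\le i\le N-2$. The test is an \emph{$(i,\eps)$-threshold test} if $a_j\le\eps$ for $j/h\le i/N$ and $a_j\ge1-\eps$ for $j/h\ge(i+1)/N$. It is a \emph{$(\delta,\eps)$-support test} if $a_0=0$ and $a_j\ge1-\eps$ for $j/h\ge\delta$.
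\end{definition}

For the rest of the section, $\nu$ is a large integer, $L=8\nu$ and $h=L+1$. All tests have size $h$. By \eqref{eq:der}, if $B$ has coefficients $b_0,\dots,b_L$ in degree $L$, then
\begin{equation}\label{eq:int}
p\mapsto\int_0^pB\quad\text{has coefficients}\quad\frac{b_0+\dots+b_{j-1}}{h}\quad(0\le j\le h)\quad\text{in degree }h.
\end{equation}

Our first lemma bounds coefficients in terms of values at complex points. For complex $z$, and a center $\tau\in[0,1]$ that will be clear from the context, write
\[
\omega(z)=|z|+|1-z|\ge1,\qquad \xi(z)=\frac{|z|}{\omega(z)},\qquad t(z)=\min\{|z-\tau|,1\}.
\]

\begin{lemma}\label{lem:coef}
The coefficients of $B$ in degree $L$ satisfy
\[
|b_j|\le3\sup\{|B(z)|\,\omega(z)^{-L/2}:\xi(z)=j/L\}.
\]
\end{lemma}

\begin{proof}
We have $b_0=B(0)$ and $b_L=B(1)$, so let $0<j<L$. Let $S$ be the supremum, $r=j/L$ and $\sigma^2=Lr(1-r)$. For $|\theta|<\pi$ put $\zeta=1-r+re^{\mathrm i\theta}$ and $z=re^{\mathrm i\theta}/\zeta$. Then $\omega(z)=1/|\zeta|$, $\xi(z)=r$, and
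\[
\zeta^LB(z)=\sum_{l=0}^L b_l\binom Ll r^l(1-r)^{L-l}e^{\mathrm il\theta}.
\]
Also $|\zeta|^2=1-4r(1-r)\sin^2(\theta/2)\le e^{-4r(1-r)\theta^2/\pi^2}$. Taking the $j$th Fourier coefficient gives
\[
|b_j|\binom Ljr^j(1-r)^{L-j}\le\frac S{2\pi}\int_{-\pi}^{\pi}|\zeta|^{L/2}\,d\theta\le\frac S{2\pi}\int_{-\infty}^\infty e^{-\sigma^2\theta^2/\pi^2}d\theta=\frac{S\sqrt\pi}{2\sigma}.
\]
The binomial probability on the left is at least $1/(\sqrt8\,\sigma)$. Hence $|b_j|\le\sqrt{2\pi}\,S$.
\end{proof}

We will also use the following observation. If $H$ is a polynomial of degree at most $\Delta$ and $|H(z)|\le \kappa e^{\lambda|z-\tau|}$ for all $z$, then
\begin{equation}\label{eq:growth}
|H(z)|\le \kappa\,\omega(z)^{\Delta}e^{\lambda t(z)}\quad\text{for all }z.
\end{equation}
This is immediate for $|z-\tau|\le1$. Outside that disc, apply the maximum principle to $H(z)/(z-\tau)^{\deg H}$ and use $|z-\tau|\le\omega(z)$.

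The derivatives of our threshold tests are built from two polynomials. The first is a bump at $\tau$.

\begin{lemma}\label{lem:bump}
Let $\tau=a/\nu$ with $0<a<\nu$ an integer, and let $\beta(z)=(z/\tau)^a((1-z)/(1-\tau))^{\nu-a}$. Then
\[
|\beta(z)|\le\omega(z)^{2\nu}\exp\left(-\nu t(z)^2/2-\nu(\xi(z)-\tau)^2\right).
\]
\end{lemma}

\begin{proof}
We omit the argument $z$. Since $|z|=\xi\omega$ and $|1-z|=(1-\xi)\omega$, Pinsker's inequality gives $|\beta|\le\omega^\nu e^{-2\nu(\xi-\tau)^2}$. It therefore suffices to show that $t^2\le2(\xi-\tau)^2+\ln\omega^2$. This is clear if $\omega^2\ge3$, because $t\le1$. Otherwise $(\omega^2-1)/2\le\ln\omega^2$, and
\[
|z-\xi|^2=(1-\xi)|z|^2+\xi|1-z|^2-\xi(1-\xi)=\xi(1-\xi)(\omega^2-1)\le(\omega^2-1)/4.
\]
Now use $t^2\le2(\xi-\tau)^2+2|z-\xi|^2$.
\end{proof}

The second polynomial supplies the zeros. Let $R\subseteq[0,1]$ be finite. We call $\tau$ \emph{$\Lambda$-sparse for $R$} if, for every $\lambda>0$, at most $\Lambda\lambda$ points of $R$ lie within distance $\lambda$ of $\tau$. Equivalently, for every $j$, the $j$th nearest point of $R$ is at distance at least $j/\Lambda$.

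\begin{lemma}\label{lem:W}
Let $\tau\in[0,1]$ be $\Lambda$-sparse for $R$, and let $W(z)=\prod_{r\in R}\left(1-(z-\tau)^2/(r-\tau)^2\right)$. Then $W$ vanishes on $R$ and has degree at most $2\Lambda$. We have $|W(z)|\le e^{\pi\Lambda|z-\tau|}$ for all $z$, and $|W(z)|\ge e^{-2\pi\Lambda|z-\tau|}$ if $|z-\tau|\le\dist(\tau,R)/2$.
\end{lemma}

\begin{proof}
Taking $\lambda=1$ shows that $|R|\le\Lambda$. Next,
\[
\prod_{r\in R}\left(1+\frac{|z-\tau|^2}{(r-\tau)^2}\right)\le\prod_{j\ge1}\left(1+\frac{\Lambda^2|z-\tau|^2}{j^2}\right)\le e^{\pi\Lambda|z-\tau|}.
\]
This gives the upper bound. It also gives the lower bound, since $1-y\ge(1+y)^{-2}$ for $0\le y\le1/4$.
\end{proof}

We can now construct threshold tests that are flat on an arbitrary small set. The integral of a single bump $\beta W^2$ is not a test, because its coefficients may be as large as a small power of $\nu$. However, they are large only within about $\nu^{-1/2}$ of $\tau$. Averaging about $\sqrt\nu$ bumps with different centers removes the excess.

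\begin{lemma}\label{lem:few}
Let $\nu$ be sufficiently large in terms of $N$, and let $|R|\le\sqrt{\nu\ln\nu}/(2400N)$. For each $1\le i\le N-2$ there is an $(i,\nu^{-1/3})$-threshold test that is flat on $R$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sqrt{\nu\ln\nu}/20$ and $I=[i/N,(i+1)/N]$. We first choose the centers. A point that is not $(\Lambda/2)$-sparse is the center of an interval of some length $2\lambda$ that contains more than $\Lambda\lambda/2$ points of $R$. Disjoint intervals of this kind have total length at most $4|R|/\Lambda$. By Vitali's covering lemma, all such points are covered by intervals of total length at most $20|R|/\Lambda\le1/(6N)$.

Take a maximal set of $(\Lambda/2)$-sparse points in the middle third of $I$ with pairwise distances at least $2/\sqrt\nu$. Its size $J$ satisfies $4J/\sqrt\nu\ge1/(6N)$. Round each point to the nearest multiple of $1/\nu$. We obtain $J\ge\sqrt\nu/(24N)$ centers that are $\Lambda$-sparse, at least $1/\sqrt\nu$ apart, and at least $1/(4N)$ from the ends of $I$.

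Fix a center $\tau$, and let $Z=\int_0^1\beta W^2$ and $B=\beta W^2/Z$. The polynomial $B$ vanishes on $R$, has integral $1$, and has degree at most $\nu+4\Lambda\le2\nu$. The function $\ln\beta$ and its derivative vanish at $\tau$, and $(\ln\beta)''\ge-4N^2\nu$ within $1/(2N)$ of $\tau$. Since $\nu/\Lambda^2\to0$, we have $\beta(p)\ge1/2$ for real $p$ with $|p-\tau|\le1/(2\Lambda)$. On that interval $W^2\ge e^{-2\pi}$ by Lemma \ref{lem:W}, so $1/Z=O(\Lambda)$.

Lemmas \ref{lem:bump} and \ref{lem:W}, together with \eqref{eq:growth}, now give
\[
|B(z)|\le O(\Lambda)\,\omega^{3\nu}e^{2\pi\Lambda t-\nu t^2/2}\,e^{-\nu(\xi-\tau)^2}\le O(\Lambda\nu^{1/20})\,\omega^{3\nu}e^{-\nu(\xi-\tau)^2},
\]
because $2\pi\Lambda t-\nu t^2/2\le2\pi^2\Lambda^2/\nu\le(\ln\nu)/20$. By Lemma \ref{lem:coef},
\[
|b_l|\le O(\Lambda\nu^{1/20})\,e^{-\nu(l/L-\tau)^2}.
\]
Let $c_j$ be the coefficients of $\int_0^pB$. By \eqref{eq:int}, $c_j=h^{-1}\sum_{l<j}b_l$ and $1-c_j=h^{-1}\sum_{l\ge j}b_l$. Use the first formula if $j/L\le\tau$ and the second otherwise. In either case, every index $l$ in the sum satisfies $(l/L-\tau)^2\ge(j/L-\tau)^2+(l-j)^2/L^2$. Since $\sum_{l\ge0}e^{-\nu l^2/L^2}=O(L/\sqrt\nu)$, we get
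\[
\left|c_j-\mathbf 1[j/L>\tau]\right|\le O\left(\frac{\Lambda\nu^{1/20}}{\sqrt\nu}\right)e^{-\nu(j/L-\tau)^2}\le\nu^{1/10}e^{-\nu(j/L-\tau)^2}.
\]

Now average over the centers. By their spacing, $\sum_\tau e^{-\nu(j/L-\tau)^2}\le3$ for each $j$. So the average $\bar c_j$ is within $\rho=72N\nu^{-2/5}$ of the fraction of centers that lie below $j/L$. That fraction is $0$ for $j/h\le i/N$ and $1$ for $j/h\ge(i+1)/N$. Hence $a_j=(\bar c_j+\rho)/(1+2\rho)$ defines an $(i,2\rho)$-threshold test, and $2\rho\le\nu^{-1/3}$. Its derivative is a linear combination of the polynomials $B$, so it vanishes on $R$.
\end{proof}

For Farey sets we proceed differently, and exploit their gaps. We start with an ordinary test $T$ and subtract $\int T'H$, where $H$ equals $1$ on $R$ and is very small near $\tau$. The next lemma provides $H$.

\begin{lemma}\label{lem:H}
Let $\tau\in[0,1]$ be $\Lambda$-sparse for $R$, let $0<g\le\dist(\tau,R)$, and let $s\ge20\Lambda g$ be an integer. There is a real polynomial $H$ of degree at most $2\Lambda+s$ such that $H=1$ on $R$ and
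\[
|H(z)|\le3\exp\left(6s|z-\tau|/g-s/4\right)\quad\text{for all }z.
\]
\end{lemma}

\begin{proof}
Let $V$ consist of the first $s$ terms of the Taylor series of $1/W$ at $\tau$, and let $H=1-WV$. By Lemma \ref{lem:W} and Cauchy's estimate on the circle of radius $g/2$, the $l$th Taylor coefficient has modulus at most $e^{\pi\Lambda g}(2/g)^l$. Write $y=|z-\tau|$. If $y\le g/4$, then
\[
|H|=|W|\,|1/W-V|\le e^{5\pi\Lambda g/4}\,2^{1-s}\le2e^{-s/4}.
\]
If $y\ge g/4$, then $|V|\le2e^{\pi\Lambda g}(4y/g)^s\le2e^{4\pi\Lambda y+4sy/g}$. Therefore
\[
|H|\le3e^{5\pi\Lambda y+4sy/g}\le3e^{5sy/g}\le3e^{6sy/g-s/4}.\qedhere
\]
\end{proof}

In the interior of $[0,1]$ we will have $\Lambda\approx k^2$ and $g\approx1/k$, and the bump can absorb $s\approx\nu g^2$. The condition $s\ge20\Lambda g$ is then the cubic bound.

\begin{lemma}\label{lem:cubic}
There are $c,C>0$, depending only on $N$, such that if $\nu\ge Ck^3$, then for each $1\le i\le N-2$ there is an $(i,e^{-c\nu/k^2})$-threshold test that is flat on $\F_k$.
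\end{lemma}

\begin{proof}
Let $\mu=(2i+1)/(2N)$ and $g=1/(6Nk)$. Every point of $\F_k$ other than $\mu$ is at distance at least $3g$ from $\mu$. Choose $\tau=a/\nu$ in $[\mu+g,\mu+2g]$. Then $\dist(\tau,\F_k)\ge g$, and $\tau$ is at least $1/(6N)$ from $i/N$ and from $(i+1)/N$. For $\lambda\ge g$, at most $1+2\lambda k^2\le(1/g+2k^2)\lambda$ points of $\F_k$ are within $\lambda$ of $\tau$. So $\tau$ is $\Lambda$-sparse with $\Lambda=8Nk^2$.

Let $s=\lfloor\nu g^2/144\rfloor$. For large $C$ we have $s\ge27k\ge20\Lambda g$ and $2\Lambda+s\le\nu$. Take $H$ from Lemma \ref{lem:H}.

Let $T$ be the test that samples $\nu+1$ of its $h$ bits without replacement, and accepts if more than $a$ of them are ones. By Hoeffding's inequality it is an $(i,e^{-c'\nu})$-threshold test, where $c'>0$ depends only on $N$. We have $T'(z)=(\nu+1)\binom\nu az^a(1-z)^{\nu-a}$, so $|T'|\le(\nu+1)|\beta|$. By Lemma \ref{lem:bump} and \eqref{eq:growth},
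\[
|T'H|\le3(\nu+1)\,\omega^{3\nu}e^{6st/g-\nu t^2/2-s/4}\le3(\nu+1)\,\omega^{3\nu}e^{-s/8},
\]
because $6st/g-\nu t^2/2\le18s^2/(\nu g^2)\le s/8$.

Put $E(p)=\int_0^pT'H$. By Lemma \ref{lem:coef} and \eqref{eq:int}, the coefficients of $E$ in degree $h$ have modulus at most $\rho=9(\nu+1)e^{-s/8}$. So $A=(T-E+\rho)/(1+2\rho)$ is an $(i,e^{-c'\nu}+2\rho)$-threshold test. Its derivative $T'(1-H)/(1+2\rho)$ vanishes on $\F_k$. Finally, $\nu/k^2\ge C^{2/3}\nu^{1/3}$, so the factor $\nu+1$ in $\rho$ is absorbed by the exponential when $C$ is large.
\end{proof}

Exact Pareto efficiency requires a test that never reports a ballot that was not cast. Such a test has its threshold at the boundary, where a quadratic number of bits is enough.

\begin{lemma}\label{lem:support}
For each $\delta\in(0,1)$ there are $c,C>0$ such that if $\nu\ge Ck^2$, then there is a $(\delta,e^{-c\nu/k})$-support test that is flat on $\F_k$.
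\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:H} with $\tau=0$, $R=\F_k\setminus\{0\}$, $\Lambda=k^2$, $g=1/k$ and $s=\lfloor\nu/(18k)\rfloor$. If $C\ge360$, then $s\ge20\Lambda g$ and $\deg H\le\nu$.

Let $T$ be the test that samples $\nu+2$ of its bits without replacement, and accepts if at least two of them are ones. Its coefficients satisfy $T_0=T_1=0$, and $T_j\ge(\nu+2)(\nu+1)/(h(h-1))\ge1/64$ for $j\ge2$. By Hoeffding's inequality, $T_j\ge1-e^{-c'\nu}$ for $j/h\ge\delta$, where $c'>0$ depends only on $\delta$.

We have $T'(z)=(\nu+2)(\nu+1)z(1-z)^\nu$. Since $\xi\ge|z|/(1+2|z|)\ge t/3$, it follows that $|T'|\le(\nu+2)^2\omega^{\nu+1}e^{-\nu t/3}$. As $6s/g\le\nu/3$, \eqref{eq:growth} yields
\[
|T'H|\le3(\nu+2)^2\omega^{2\nu+1}e^{-s/4}.
\]
So the coefficients of $E(p)=\int_0^pT'H$ satisfy $|E_j|\le\rho=9(\nu+2)^2e^{-s/4}$. Moreover $E_0=E_1=0$, because $E(0)=E'(0)=0$.

Since $\nu/k\ge\sqrt{C\nu}$, for large $C$ we have $\rho\le\min\{1/64,e^{-\nu/(100k)}\}$. Then $A=(T-E)/(1+\rho)$ has coefficients in $[0,1]$, and it is a $(\delta,e^{-c'\nu}+2\rho)$-support test. Its derivative $T'(1-H)/(1+\rho)$ vanishes at $0$ and on $R$.
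\end{proof}

We now assemble the voting rule for parts (a) and (b) of Theorem \ref{thm:pos}. Let $N=\lceil6M/\gamma\rceil$, and let $\nu$ be the largest integer with $M(N-1)(8\nu+1)\le n-1$. Then $\nu$ is at least a constant fraction of $n$, the constant depending on $m$ and $\gamma$. For (a), use the threshold tests of Lemma \ref{lem:few} with $R=\Val(\Phi)$. For (b), use those of Lemma \ref{lem:cubic}, and also the test of Lemma \ref{lem:support} with $\delta=1/N$. Let $\eps_1$ be the largest error parameter of the tests used. The rule $v$ runs as follows.
\begin{enumerate}
\item Choose uniformly at random one \emph{reserve} voter and $M(N-1)$ groups of $h$ other voters, all disjoint. Each ordering $P$ receives $N-1$ groups. A voter in one of these groups contributes the bit $1$ if her ballot is $P$, and $0$ otherwise.
\item For each $P$, run the $N-2$ threshold tests on $N-2$ of its groups, with independent coins. Let $y_P$ be the number that accept. In case (b), run the support test on the last group, and reset $y_P$ to $0$ if it rejects.
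\item Let $Y=\sum_Py_P$. If $Y=0$, elect the top choice of the reserve voter. Otherwise elect $f(\vec Q)$, where $\vec Q$ is a profile of $n$ ballots, determined by $y$, in which the number of copies of each $P$ is $ny_P/Y$ rounded up or down.
\end{enumerate}
The first step makes $v$ anonymous. Three claims establish its other properties.

\begin{claim}\label{cl:sp}
The rule $v$ is strategy-proof w.r.t.~$\Phi$ in case (a), and w.r.t.~$\Phi_k$ in case (b).
\end{claim}

\begin{proof}
Fix a voter and an admissible belief $\phi$, and condition on the choices in step 1. The results of the tests and the reserve ballot are independent, because they involve disjoint sets of voters.

Suppose that our voter belongs to a group of the ordering $P$. The other bits in that group are i.i.d.~with mean $\phi(P)$, and the test is flat at $\phi(P)$. By \eqref{eq:der}, its acceptance probability does not depend on her report. Hence neither does the distribution of the winner. If she is the reserve voter, her report matters only when $Y=0$. She cannot influence that event, and on it the truth elects her favorite. In all other cases her ballot is not read.
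\end{proof}

\begin{claim}
The rule $v$ is $MN\eps_1$-Pareto efficient in case (a), and Pareto efficient in case (b).
\end{claim}

\begin{proof}
Suppose that every $P$ with $y_P>0$ occurs in the submitted profile, and that $Y>0$. Then every ballot in $\vec Q$ occurs in that profile. A candidate dominated in the submitted profile is therefore dominated in $\vec Q$, and $f$ does not elect it. The top choice of the reserve voter is never dominated.

If $P$ does not occur, all its tests read only zeros. In case (a), each of them then accepts with probability at most $\eps_1$. In case (b), the support test rejects with certainty.
\end{proof}

\begin{claim}
If $n\ge M/\gamma$, then $v$ $(\gamma,\eps_2)$-approximates $f$, where $\eps_2=MN(\eps_1+2e^{-h/(2N^2)})$.
\end{claim}

\begin{proof}
Fix a profile, and let $\pi_P$ be the fraction of its ballots that equal $P$. By Hoeffding's inequality and a union bound, two things hold with probability at least $1-\eps_2$. In every group of every $P$, the fraction of ones is within $1/(2N)$ of $\pi_P$. And every test gives the answer that its definition prescribes, whenever one is prescribed.

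On this event, the $i$th threshold test for $P$ accepts if $i\le N\pi_P-3/2$ and rejects if $i\ge N\pi_P+1/2$. The support test, if used, accepts if $N\pi_P\ge3/2$. So $|y_P-N\pi_P|\le3$ for every $P$. It follows that $|Y/N-1|\le3M/N<1$ and
\[
\sum_P|y_P/Y-\pi_P|\le6M/N\le\gamma.
\]
After a permutation of the voters, $\vec Q$ therefore differs from the submitted profile in at most $(\gamma n+M)/2\le\gamma n$ ballots. Since $f$ is anonymous, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
For (a) we have $\eps_1=\nu^{-1/3}$, so $\eps_2\le n^{-1/4}$ for large $n$. For (b) we have $\eps_2\le e^{-cn/k^2}$ for a small $c$, because $n/k^2\ge C$ is large. The three claims give both parts.

For (c), choose at random a reserve voter and a single group of $h$ other voters, with $\nu$ as large as possible. Apply the test of Lemma \ref{lem:support}, with $\delta=\gamma/2$, to the bits that record whether $x$ is ranked first. Elect $x$ if it accepts, and the top choice of the reserve voter otherwise. The winner is always some voter's top choice, so the rule is Pareto efficient. For $\phi\in\Phi_k$ we have $d(x,\phi)\in\F_k$, so the proof of Claim \ref{cl:sp} applies. If at least $\gamma n$ voters rank $x$ first, Hoeffding's inequality and Lemma \ref{lem:support} give the stated probability.
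\end{proof}

The incentives in (a) and (b) can be made strict by a version of the punishment in \cite{BP11,LLP15b}. Fix any $\rho\in(0,1)$. When all the $y_P$ are positive, replace step 3 with probability $\rho$ by the following: draw a uniformly random pair of candidates, and elect the one that the reserve voter ranks higher. Claim \ref{cl:sp} holds as before. So does the Pareto guarantee, since no candidate is dominated when all orderings occur. The failure probability grows by at most $\rho$. Under an admissible belief of full support, the new step is reached with positive probability, so every lie is strictly worse than the truth.

\section{Impossibility of Strategy-Proofness Beyond the Thresholds}

We now show that each of the three bounds in Theorem \ref{thm:pos} has the right order.

\begin{theorem}\label{thm:neg}
Let $D>M$ be an integer and let $\eta\in(0,1)$. There are $c,C>0$, depending only on $m$, $D$ and $\eta$, such that the following hold for all $n\ge2$, $k\ge1$, $\eps\ge0$ and $x\in\C$.
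\begin{enumerate}
\item[(a)] There is a set $\Phi$ of at most $C\sqrt{n\ln n}$ beliefs, depending only on $m$, $n$ and $D$, with this property. If $v$ is $\eps$-weakly unanimous and strategy-proof w.r.t.~$\Phi$, then
\[
|\bar v(x,\phi)-d(x,\phi)|\le O(\eps)+C/n\quad\text{for every $\phi$ with denominator $D$}.
\]
\item[(b)] If $n\le ck^3$ and $v$ is $(\eta,\eps)$-nearly unanimous and strategy-proof w.r.t.~$\Phi_k$, then
\[
|\bar v(x,\phi)-d(x,\phi)|\le O\left(\eps+\frac1{\eta D}\right)\quad\text{for every $\phi$ with full support and denominator $D$}.
\]
\item[(c)] If $n\le ck^2$ and $v$ is $\eps$-weakly unanimous and strategy-proof w.r.t.~$\Phi_k$, then
\[
|\bar v(x,\phi)-d(x,\phi)|\le O(\eps)\quad\text{for every $\phi$ with denominator $D$}.
\]
\end{enumerate}
\end{theorem}

Compared with the theorem of \cite{LLP15a}, Theorem \ref{thm:neg} uses only finitely many beliefs and does not assume anonymity. It needs a stronger form of unanimity, and its conclusion concerns average winning probabilities rather than individual profiles. That conclusion suffices to exclude approximations of plurality (Corollary \ref{cor:tight}).

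The proof regards $\bar v$ as a voting rule for a constant number of blocks of voters. Strategy-proofness at a belief makes certain derivatives of $\bar v$ vanish there. If they vanish often enough along a segment, they are small on the whole segment. The block rule then nearly has the property from which \cite{LLP15a} derives random dictatorship. Expressing influence as a derivative is a form of Russo's formula, and Arpe and Mossel \cite{AM08} combined it with a count of zeros in order to learn juntas. Part (c) uses the same kind of count. Parts (a) and (b) have too few zeros for that, and use a growth estimate in the complex plane.

A \emph{swap} exchanges two adjacent candidates on one ballot. A rule is \emph{$\delta$-responsive} if a swap changes the probability of each candidate not involved in it by at most $\delta$. The case $\delta=0$ is the pairwise responsiveness of \cite{Gib77}. For $\delta=0$, the next lemma is what the argument of \cite{LLP15a} establishes. We include a condensed version of their argument, since they state the result for strategy-proof rules.

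\begin{lemma}\label{lem:stable}
An anonymous, $\eps$-weakly unanimous, $\delta$-responsive rule $w$ for $r$ voters is $(O(\eps)+\kappa\delta)$-close to $v_{dict}$, where $\kappa$ depends only on $m$ and $r$.
\end{lemma}

\begin{proof}
First let $\delta=0$. Two orderings with the same set of candidates above $x$ are joined by swaps that avoid $x$. So $w(x,\cdot)$ depends only on these sets. In particular, $w(x,\vec Q)\ge1-\eps$ whenever all voters rank $x$ first.

A swap of $x$ and $y$ changes the lottery by a multiple of $e_x-e_y$, where $e_x$ is the point mass at $x$. Suppose that two different voters swap two different pairs, $\{x,y\}$ and $\{x',y'\}$. The mixed second difference of $w$ is a multiple of both $e_x-e_y$ and $e_{x'}-e_{y'}$, so it is zero. Thus the effect of either swap is the same whether or not the other has been made.

Now let the voters whose top choice is $x$ rearrange the rest of their ballots. They use only swaps that avoid $x$. So the effect is the same as if all other voters had first raised $x$ to the top. In that case $x$ has probability at least $1-\eps$ both before and after, and each probability changes by at most $\eps$. Doing this for each $x$ in turn shows that profiles with the same top choices give probabilities within $m\eps$ of each other.

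Let $g_x(j)$ be the probability of $x$ when $j$ voters rank it first and the rest rank it last. Then $w(x,\vec Q)=g_x(j)+O(\eps)$ whenever exactly $j$ voters rank $x$ first. Also $g_x(0)\le\eps$ and $g_x(r)\ge1-\eps$. For distinct candidates $x,y,z$ and $i+j\le r$, it follows that
\[
g_x(i)+g_y(j)+g_z(r-i-j)=1+O(\eps).
\]
Comparing $(i,j)$ with $(i+j,0)$ gives $g_x(i+j)=g_x(i)+g_y(j)+O(\eps)$. The case $i=0$ gives $g_y(j)=g_x(j)+O(\eps)$. So $\alpha(j)=g_x(j)-j/r$ satisfies
\[
\alpha(i+j)=\alpha(i)+\alpha(j)+O(\eps),\qquad \alpha(r)=O(\eps).
\]
Let $\alpha^*=\max_j|\alpha(j)|$. Since $\alpha(r-j)=-\alpha(j)+O(\eps)$, some $j\le r/2$ has $|\alpha(j)|\ge\alpha^*-O(\eps)$. Then $\alpha^*\ge|\alpha(2j)|\ge2\alpha^*-O(\eps)$, so $\alpha^*=O(\eps)$.

Now let $\delta$ be arbitrary. Consider the anonymous, $0$-responsive arrays whose entries at each profile sum to $1$, with negative entries allowed. They are the solutions of a fixed, solvable, finite system of linear equations, and $w$ satisfies each equation up to $\delta$. So $w$ is within $\kappa_0\delta$ of a solution $w'$, where $\kappa_0$ depends only on $m$ and $r$. Then $(w'+\kappa_0\delta)/(1+m\kappa_0\delta)$ is an anonymous, $0$-responsive voting rule within $(m+2)\kappa_0\delta$ of $w$. Apply the first case to it.
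\end{proof}

We next look at a single swap by a block of voters. Let $P$ and $P'$ differ by a swap that does not involve $x$. Let $\phi$ and $\phi'$ be beliefs with denominator $D$ such that $\phi'$ arises from $\phi$ by moving mass $1/D$ from $P$ to $P'$. We call $(x,\phi,\phi')$ a \emph{step}. The number of steps depends only on $m$ and $D$. For complex $z$, put
\[
\phi_z=(1-z)\phi+z\phi',\qquad G(z)=\sum_{\vec P\in\P^n}v(x,\vec P)\prod_{i=1}^n\phi_z(P_i).
\]
Then $G$ is a polynomial of degree at most $n$, with $G(0)=\bar v(x,\phi)$ and $G(1)=\bar v(x,\phi')$. Moreover,
\begin{equation}\label{eq:G}
|G(z)|\le\Big(\sum_{Q\in\P}|\phi_z(Q)|\Big)^n\le\omega(z)^n.
\end{equation}

\begin{lemma}\label{lem:zero}
If $p\in[0,1]$ and $v$ is strategy-proof w.r.t.~$\{\phi_p\}$, then $G'(p)=0$.
\end{lemma}

\begin{proof}
Let $q_i(Q)$ be the lottery that voter $i$ obtains by reporting $Q$ when the other ballots are i.i.d.~from $\phi_p$. Let $U$ be an initial segment of both $P$ and $P'$. The indicator function of $U$ is a limit of utility functions consistent with $P$, and also of ones consistent with $P'$. So strategy-proofness, applied in both directions, shows that $q_i(P)$ and $q_i(P')$ give $U$ the same probability. The set $\{x\}$ is the difference of two such segments, so they give $x$ the same probability. By the product rule,
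\[
G'(p)=\frac1D\sum_{i=1}^n\big(q_i(P')(x)-q_i(P)(x)\big)=0.\qedhere
\]
\end{proof}

The following form of the Schwarz lemma turns many zeros of $G'$ into a bound on $G(1)-G(0)$.

\begin{lemma}\label{lem:schwarz}
Let $F$ be entire, with $|F|\le S$ at all points within distance $4\ell$ of $[0,1]$. Suppose that $F'$ has at least $J$ distinct zeros within distance $\ell$ of each $p\in[0,1]$. Then $|F(1)-F(0)|\le2^{-J}S/\ell$.
\end{lemma}

\begin{proof}
Fix $p$, and choose $j=\lceil J\rceil$ such zeros $r_1,\dots,r_j$. On the circle $|z-p|=3\ell$ we have $|z-r_i|\ge2\ell$, and $|F'|\le S/\ell$ by Cauchy's estimate. The maximum principle for $F'(z)/\prod_i(z-r_i)$ gives $|F'(p)|\le2^{-j}S/\ell$. Now integrate over $p$.
\end{proof}

For coarse beliefs, the zeros come from the fact that Farey points are plentiful at every scale slightly above that of their largest gaps. This is classical, and we include the short proof.

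\begin{lemma}\label{lem:farey}
Every closed interval $I\subseteq[0,1]$ of length $\ell\ge8/K$ contains at least $\ell K^2/64$ points of $\F_K$.
\end{lemma}

\begin{proof}
Let $q_1\le\dots\le q_J$ be the reduced denominators of the points of $\F_K\cap I$. The first $j$ of these points are at least $1/q_j^2$ apart, so $1/q_j\le\sqrt{\ell/(j-1)}$ for $j\ge2$. By Dirichlet's theorem, every point of $I$ at distance at least $1/K$ from its ends is within $1/(q_jK)$ of the $j$th point, for some $j$. Hence
\[
\ell-\frac2K\le\sum_{j=1}^J\frac2{q_jK}\le\frac2K\left(1+2\sqrt{\ell J}\right).
\]
Since $\ell\ge8/K$, this gives $4\sqrt{\ell J}/K\ge\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
For (a) and (c), define a rule for $D$ voters by $w(x,\vec Q)=\bar v(x,\phi_{\vec Q})$, where $\phi_{\vec Q}$ is the empirical distribution of $\vec Q$. This rule is anonymous and $\eps$-weakly unanimous. It is $\delta$-responsive provided that $|G(1)-G(0)|\le\delta$ for every step. Every belief with denominator $D$ is some $\phi_{\vec Q}$, and $d(x,\phi_{\vec Q})=v_{dict}(x,\vec Q)$. By Lemma \ref{lem:stable}, it is enough to obtain $\delta=1/n$ in (a) and $\delta=0$ in (c).

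\medskip\noindent\emph{Part (a).} Let $K=\lceil200\sqrt{n\ln n}\rceil$. Let $\Phi$ consist of the beliefs $\phi_p$ with $p=\sin^2(\pi j/(2K))$, for all steps and all $0\le j\le K$. For a given step, put $F(z)=G(\sin^2(\pi z/2))$. By Lemma \ref{lem:zero}, $F'$ vanishes at every integer multiple of $1/K$. Since $\omega(\sin^2(\pi z/2))=\cosh(\pi\Im z)$, \eqref{eq:G} gives
\[
|F(z)|\le e^{\pi^2n(\Im z)^2/2}.
\]
Apply Lemma \ref{lem:schwarz} with $\ell=\sqrt{(\ln n)/n}$, $S=n^{8\pi^2}\le n^{79}$ and $J=K\ell\ge200\ln n$. We get $|G(1)-G(0)|\le n^{-138}\cdot n^{79}\cdot n\le1/n$.

\medskip\noindent\emph{Part (c).} Let $K=\lfloor k/D\rfloor$. If $p=a/q\in\F_K$, then $\phi_p$ has denominator $Dq\le k$. So by Lemma \ref{lem:zero},
\begin{equation}\label{eq:fareyzeros}
G'\text{ vanishes on }\F_K.
\end{equation}
For small $c$, the inequalities $1\le n\le ck^2$ imply $K\ge8$ and $n\le K^2/64$. By Lemma \ref{lem:farey}, $G'$ has at least $n$ zeros. Its degree is less than $n$, so $G$ is constant.

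\medskip\noindent\emph{Part (b).} Here we keep away from the boundary of the set of beliefs. For a profile $\vec Q$ of $D-M$ voters, let $\phi_{\vec Q}$ be the empirical distribution of $\vec Q$ together with one extra copy of every ordering. These are exactly the beliefs with full support and denominator $D$. Define $w(x,\vec Q)=\bar v(x,\phi_{\vec Q})$.

If $\vec Q=(P,\dots,P)$, then $\phi_{\vec Q}$ gives mass at most $M/D$ to orderings whose top is not $\tp(P)$. By Markov's inequality and near unanimity, $w$ is $(\eps+M/(\eta D))$-weakly unanimous.

Consider a step between two beliefs of full support, and let $z$ be within distance $1/2$ of $[0,1]$. Only the entries $\phi_z(P)$ and $\phi_z(P')$ vary with $z$. Each has real part at least $1/(2D)$ and imaginary part $\pm(\Im z)/D$. Using $|a+\mathrm ib|\le a+b^2/(2a)$ for $a>0$, we get $\sum_Q|\phi_z(Q)|\le1+2(\Im z)^2/D$. By \eqref{eq:G},
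\[
|G(z)|\le e^{n(\Im z)^2}.
\]

Again let $K=\lfloor k/D\rfloor$, so that \eqref{eq:fareyzeros} holds. By taking $c$ small, the inequalities $1\le n\le ck^3$ ensure that $n\le K^3/2^{15}$ and that $K$ exceeds any prescribed constant. In particular we may assume $K\ge64$. Put $\ell=8/K$, so that $4\ell\le1/2$. By Lemma \ref{lem:farey}, $G'$ has at least $K/8$ zeros within $\ell$ of each point of $[0,1]$. Lemma \ref{lem:schwarz} applies with $S=e^{16n\ell^2}\le e^{K/32}$, and yields
\[
|G(1)-G(0)|\le\frac K8\,2^{-K/8}e^{K/32}\le Ke^{-K/20}.
\]
So $w$ is $Ke^{-K/20}$-responsive. For large $K$, Lemma \ref{lem:stable} shows that $w$ is $O(\eps+1/(\eta D))$-close to $v_{dict}$. Finally, $|v_{dict}(x,\vec Q)-d(x,\phi_{\vec Q})|\le M/D$.
\end{proof}

Combining the two theorems gives the thresholds stated in the introduction. Let $f$ be plurality, with ties broken by a fixed order of the candidates. Call $\Phi$ \emph{$(\gamma,\eps)$-prohibitive} if no rule that is strategy-proof w.r.t.~$\Phi$ $(\gamma,\eps)$-approximates $f$.

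\begin{corollary}\label{cor:tight}
There is $\eps_0>0$, depending only on $m$, such that the following holds for all fixed $\gamma\in(0,1/10]$ and $\eps\in(0,\eps_0]$. As $n\to\infty$, the smallest $(\gamma,\eps)$-prohibitive set has $\Theta(\sqrt{n\log n})$ beliefs, and the least $k$ for which $\Phi_k$ is $(\gamma,\eps)$-prohibitive is $\Theta(n^{1/3})$. The implied constants depend only on $m$ and $\gamma$.
\end{corollary}

\begin{proof}
The rule $f$ is anonymous and Pareto efficient, so Theorem \ref{thm:pos}(a) and (b) give the lower bounds.

For the upper bounds, let $v$ $(\gamma,\eps)$-approximate $f$. A candidate with $2n/3$ first places keeps a strict majority after $n/10$ ballots are changed. So $v$ is $(1/3,\eps)$-nearly unanimous, and in particular $\eps$-weakly unanimous. Fix $D\ge10M$, a candidate $x$, and a belief $\phi$ with full support and denominator $D$ such that $0.7\le d(x,\phi)\le0.8$. By the law of large numbers, $\bar v(x,\phi)\ge1-\eps-o(1)$. If $D$ is large and $\eps_0$ is small in terms of $m$, this contradicts the conclusions of both (a) and (b) in Theorem \ref{thm:neg} for large $n$.
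\end{proof}

\appendix
\renewcommand\thesection{Appendix \Alph{section}}

\section{Background Information on the Classical Estimates}\label{app}

Apart from the maximum principle and Cauchy's estimates, the proofs rely on the following standard facts.

\begin{enumerate}
\item \emph{Hoeffding's inequality} \cite{Hoe63}. Draw $s$ items uniformly, with or without replacement, from a population of zeros and ones. The sample mean differs from the population mean by $\lambda$ or more with probability at most $2e^{-2s\lambda^2}$.

\item \emph{Pinsker's inequality}. For $\tau\in(0,1)$ and $\xi\in[0,1]$,
\[
\left(\frac\xi\tau\right)^\tau\left(\frac{1-\xi}{1-\tau}\right)^{1-\tau}\le e^{-2(\xi-\tau)^2}.
\]

\item \emph{The mode of the binomial distribution} \cite[Chapter 10, Lemma 7]{MS77}. If $0<j<L$ and $r=j/L$, then $\binom Ljr^j(1-r)^{L-j}\ge(8Lr(1-r))^{-1/2}$.

\item \emph{Euler's product}. For $y>0$, $\prod_{j\ge1}(1+y^2/j^2)=\sinh(\pi y)/(\pi y)\le e^{\pi y}$.

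\item \emph{Vitali's covering lemma}. Every family of intervals with positive, uniformly bounded lengths has a disjoint subfamily whose members, each enlarged five times about its center, cover the union of the family.

\item \emph{Dirichlet's approximation theorem}. For every real $p$ and integer $K\ge1$, some reduced fraction $a/q$ with $1\le q\le K$ satisfies $|p-a/q|\le1/(qK)$.
\end{enumerate}

\end{document}
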